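\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\B}{\mathcal B}
\newcommand{\LW}{\mathcal L_W}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Lipschitz Continuity of the Poisson Equation\\ with Lipschitz Test Functions:\\ A Sharp Threshold for Geometrically Ergodic Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ODE analysis of stochastic approximation in a Markovian framework relies on the Lipschitz dependence of the solution of a Poisson equation on a parameter. Car\`e, Cs\'aji, Gerencs\'er, Gerencs\'er and R\'asonyi proved this property for kernels that are Lipschitz in weighted total variation, and asked whether a smaller class of test functions would suffice. We show that test functions which are Lipschitz in a $d$-dimensional component of the state suffice, provided that the right hand side of the equation has the same regularity and the dynamics does not expand too fast. More precisely, let the chains be geometrically ergodic with rate $\alpha$, uniformly in the parameter, in a norm whose weight changes by a bounded factor over unit distances. Let gradients grow at most at rate $\Lambda\ge1$ in an $L^q$ sense, with $1\le q<\infty$. Then Lipschitz continuity holds if $\Lambda\alpha^{1/q}<1$. Neither contraction nor transition densities are assumed, and the case $d=0$ is the earlier theorem. The threshold is sharp, and so is the supremum of the H\"older exponents obtained beyond it. For $\Lambda=1$ the worst Lipschitz constant is of exact order $d^2$, and the statement fails in infinite dimension. The conditions are verified for a class of multi-server queues with feedback.
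\end{abstract}

\section{Introduction}

Many recursive methods of estimation, control and learning tune a parameter $\theta$ using data whose dynamics depends on that parameter. In the Markovian theory of stochastic approximation of Benveniste, M\'etivier and Priouret \cite{BMP} the data at a frozen parameter form a Markov chain with kernel $P_\theta$, typically generated as
\begin{equation}\label{eq:model}
X_{n+1}=F(\theta;X_n,\xi_{n+1}),
\end{equation}
where $(\xi_n)$ is i.i.d. The algorithm is compared with its mean ODE by means of the Poisson equation
\begin{equation}\label{eq:poisson}
(I-P_\theta^\ast)u_\theta=f_\theta-h_\theta,\qquad h_\theta=\mu_\theta(f_\theta),\qquad \mu_\theta(u_\theta)=0.
\end{equation}
Here $P_\theta^\ast\varphi(x)=\int\varphi(x')P_\theta(x,dx')$, and $\mu_\theta$ is the invariant law. Since the parameter moves at every step, one needs to know that $u_\theta$ is Lipschitz in $\theta$.

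Car\`e, Cs\'aji, Gerencs\'er, Gerencs\'er and R\'asonyi \cite[Theorems 2 and 4]{CCGGR} proved this under the drift and minorization conditions of Hairer and Mattingly \cite{HM}. A related result is \cite[Proposition 7]{Borkar}, and \cite{RG} treats the differentiability of $h_\theta$ for kernels with differentiable densities. The key hypothesis of \cite{CCGGR} is that $P_\theta^\ast\varphi$ is Lipschitz in $\theta$ for all measurable $\varphi$ of a given growth. This may fail even if $F$ is Lipschitz in all its arguments; a queue with deterministic service time $\theta$ is an example. The concluding section of \cite{CCGGR} asks whether the class of test functions can be reduced.

The \emph{contribution} of this paper is an answer for Lipschitz test functions, with a sharp condition on the dynamics. To describe it in a simple case, let \eqref{eq:model} evolve on a closed convex subset of $\R^d$. Suppose that it converges in total variation at rate $\alpha^n$, uniformly in the parameter and the initial state, and that
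\[
\|F(\theta;x,\xi)-F(\theta';x',\xi)\|_{L^p}\le\Lambda|x-x'|+L|\theta-\theta'|
\]
for some $1<p\le\infty$ and $\Lambda\ge1$. Let $f_\theta(x)$ be bounded and Lipschitz in $(\theta,x)$. We prove that $h_\theta$ and $u_\theta$ are Lipschitz in $\theta$ as soon as
\[
\Lambda\,\alpha^{1-1/p}<1 .
\]
For non-expansive dynamics, $\Lambda=1$, this holds whatever the rate $\alpha$. The conclusion can fail at the threshold. It can also fail for non-expansive dynamics if $p=1$, or if $\R^d$ is replaced by a Hilbert space. The general result, Theorem \ref{th:main}, allows Lyapunov weights and an additional, merely measurable, component of the state. It contains the two theorems of \cite{CCGGR} cited above, apart from the values of the constants.

Smaller classes of test functions have been used before, along two lines. The first starts from the geometric decay of derivatives, or from a hypothesis of contraction or smoothing that yields it. Thus \cite[Part II, Chapter 2, Theorem 6]{BMP} postulates stability estimates for all powers of the kernels, see the account in \cite[Section 4]{CCGGR}. Wasserstein contraction is the basis of perturbation bounds in \cite{RS} and of the Lipschitz solutions of the Poisson equation in \cite{Hof}. Hairer and Majda \cite{HMa} prove linear response from a spectral gap in a weighted $C^1$ norm, and derive the gap from a gradient bound with an arbitrarily small leading coefficient. Closest to our work is that of Devraj, Kontoyiannis and Meyn \cite{DKM}. They obtain such a gap for a single chain without contraction, assuming a $C^1$ transition density and the drift condition (DV3). They need no restriction on the size of $\Lambda$, so neither their result nor ours contains the other.

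The second line interpolates between the growth of one norm and the decay of another, as in the theory of Keller and Liverani \cite{KL}, see also \cite{FHL}. In the setting above this gives the H\"older exponent $\log(1/\alpha)/\log(\Lambda/\alpha)$, up to logarithmic factors, and so misses Lipschitz continuity even for $\Lambda=1$. A recent instance is \cite[Appendix A.1]{DLT}, where stationary means are shown to be Lipschitz for contractive kernels, and log-Lipschitz for non-expansive, geometrically convergent ones.

Our main step is to show that, in finite dimension, ergodicity itself damps gradients: the growth rate $\Lambda$ and the rate $\alpha^{1-1/p}$ multiply. The method is a Doeblin--Fortet inequality in which the usual compactness is replaced by $2$-summability.

The paper is organized as follows. Section \ref{sec:setting} gives the conditions on the individual kernels. Section \ref{sec:DF} contains the operator theoretic tool, which is applied to gradients in Section \ref{sec:decay}. The dependence of the kernel on the parameter is discussed in Section \ref{sec:kernel}, and the main theorem is proved in Section \ref{sec:main}. Its sharpness is shown in Section \ref{sec:sharp}. Section \ref{sec:queue} treats queues with feedback, another problem raised in \cite{CCGGR}, and is followed by a short discussion. Theorems and counterexamples are proved where they are stated, while the proofs of the lemmas and of the corollary are collected in the Appendix.

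\section{Ergodicity and Growth of Gradients}\label{sec:setting}

The state space is $\X=\mathbf Y\times E$, where $\mathbf Y$ is any measurable space and $E\subset\R^d$ is non-empty, closed and convex, with $d\ge0$. We write $x=(y,z)$, and use the Euclidean norm on $\R^d$. Regularity will be required in $z$ only. So $d=0$ gives a general state space, and a one-point $\mathbf Y$ gives a Euclidean one. The parameter set $\Theta$ is a subset of a normed space.

Functions are measurable and may be complex-valued. For a weight $W\ge1$ let $\|\varphi\|_W=\sup_x|\varphi(x)|/W(x)$, and let $\LW$ be the space of functions for which this norm is finite.

\begin{assumption}[Uniform Geometric Ergodicity]\label{as:erg}
There are $W:\X\to[1,\infty)$, $C_0\ge1$ and $\alpha\in(0,1)$ such that each $P_\theta$ has an invariant probability measure $\mu_\theta$ with
\begin{equation}\label{eq:erg}
\mu_\theta(W)\le C_0,\qquad \|P_\theta^{\ast n}\varphi-\mu_\theta(\varphi)\|_W\le C_0\alpha^n\|\varphi\|_W
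\end{equation}
for all $n\ge0$ and $\varphi\in\LW$. Moreover,
\begin{equation}\label{eq:weight}
W(y,z')\le C_0W(y,z)\qquad\text{whenever }|z-z'|\le1 .
\end{equation}
\end{assumption}

Condition \eqref{eq:weight} is void for $d=0$, and it holds for weights such as $1+|z|^m$ and $e^{\chi|z|}$. Condition \eqref{eq:erg} follows from the stability hypotheses of \cite{CCGGR}, which we recall in their relaxed form.

\begin{proposition}[{\cite{HM}; \cite[Propositions 6 and 7]{CCGGR}}]\label{prop:HM}
Let $V:\X\to[0,\infty)$ and $r\ge1$. Suppose that for all $\theta$
\[
P_\theta^\ast V\le\gamma_1V+K_1,\qquad P_\theta^{\ast r}V\le\gamma V+K,\qquad P^r_\theta(x,\cdot)\ge\bar\alpha\bar\mu\ \text{ if }V(x)\le R,
\]
where $\gamma,\bar\alpha\in(0,1)$, $R>2K/(1-\gamma)$, and $\bar\mu$ is a probability measure. Then \eqref{eq:erg} holds with $W=1+\beta V$, for some $\beta>0$, $C_0$ and $\alpha<1$ independent of $\theta$.
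\end{proposition}

Fix $q\in[1,\infty)$. Put $U=W^{1/q}$ and, for $g\ge0$, put $Q_\theta g=(P_\theta^\ast g^q)^{1/q}$. The map $Q_\theta$ is monotone, positively homogeneous and subadditive, and $Q_\theta^ng=(P_\theta^{\ast n}g^q)^{1/q}$. By \eqref{eq:erg} and Jensen's inequality,
\begin{equation}\label{eq:basic}
P_\theta^{\ast n}W\le2C_0W,\qquad Q_\theta^nU\le2C_0U,\qquad|P_\theta^{\ast n}\varphi|\le Q_\theta^n|\varphi| .
\end{equation}

\begin{definition}
The space $\B$ of Lipschitz test functions consists of the functions for which $\|\varphi\|_\B:=\max\{\|\varphi\|_U,[\varphi]\}$ is finite, where
\[
[\varphi]:=\sup_y\ \sup_{0<|z-z'|\le1}\frac{|\varphi(y,z)-\varphi(y,z')|}{|z-z'|\,U(y,z)} .
\]
The slope of a function that is locally Lipschitz in $z$ is
\[
|\nabla\varphi|(y,z):=\limsup_{z'\to z}\frac{|\varphi(y,z)-\varphi(y,z')|}{|z-z'|}.
\]
Here $z,z'\in E$, and both $[\varphi]$ and $|\nabla\varphi|$ are zero if $E$ is a single point.
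\end{definition}

The slope is measurable, since $z'$ may be restricted to a countable dense set. If $\varphi$ is locally Lipschitz in $z$, then integration along segments and \eqref{eq:weight} give
\begin{equation}\label{eq:slope}
\big\||\nabla\varphi|\big\|_U\le[\varphi]\le C_0\big\||\nabla\varphi|\big\|_U .
\end{equation}
Considering $|z-z'|\le1$ and $|z-z'|>1$ separately, we also get
\begin{equation}\label{eq:global}
|\varphi(y,z)-\varphi(y,z')|\le\|\varphi\|_\B\,|z-z'|\,\big(U(y,z)+U(y,z')\big).
\end{equation}

\begin{assumption}[Uniform Growth Condition for Gradients]\label{as:grad}
There are $C_1\ge1$ and $\Lambda\ge1$ such that, for all $\theta$, $n\ge1$ and $\varphi\in\B$, the function $P_\theta^{\ast n}\varphi$ is locally Lipschitz in $z$ and
\[
|\nabla P_\theta^{\ast n}\varphi|\le C_1\Lambda^n\big(Q_\theta^n|\nabla\varphi|+\|\varphi\|_UU\big).
\]
\end{assumption}

This condition asserts no decay, and for $d=0$ it holds with $C_1=\Lambda=1$. It can be checked in one step, or by coupling.

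\begin{lemma}\label{lem:verify}
Let Assumption \ref{as:erg} hold, and let $\Lambda\ge1$ and $B\ge0$. Either of the following conditions implies Assumption \ref{as:grad}, with $C_1=1+4BC_0^2/(1-\alpha^{1/q})$.
\begin{enumerate}
\item[(a)] For all $\theta$ and $\varphi\in\B$, the function $P_\theta^\ast\varphi$ is locally Lipschitz in $z$, and
\[
|\nabla P^\ast_\theta\varphi|\le\Lambda Q_\theta|\nabla\varphi|+B\|\varphi\|_UU .
\]
\item[(b)] For all $\theta,n,y,z,z'$ there are random elements $(Y,Z)$ and $(Y,Z')$, with laws $P_\theta^n((y,z),\cdot)$ and $P_\theta^n((y,z'),\cdot)$, such that $\|Z-Z'\|_{L^p}\le B\Lambda^n|z-z'|$, where $1/p+1/q=1$.
\end{enumerate}
\end{lemma}

Part (a) follows by iteration. Part (b) is a weighted form of the easy half of Kuwada's duality between Wasserstein bounds and gradient bounds \cite{Kuw}. See the Appendix for both proofs.

\section{On a Doeblin--Fortet Inequality without Compactness}\label{sec:DF}

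An inequality $\|T\varphi\|\le a\|\varphi\|+\omega(\varphi)$ bounds the essential spectral radius of $T$ by $a$ if the unit ball is totally bounded for the seminorm $\omega$, see \cite{Hen}. In our application $\|\cdot\|$ will be a supremum norm of the gradient, and $\omega$ an $L^2$ norm of the same gradient, so this compactness is absent. We use the following property instead.

\begin{definition}
A seminorm $\omega$ on a complex normed space $\mathcal F$ is Hilbertian if it satisfies the parallelogram law. It is $2$-summing with constant $\sigma$ if, for all finite families $(\varphi_j)$ in $\mathcal F$,
\[
\sum_j\omega(\varphi_j)^2\le\sigma^2\sup_{\ell\in\mathcal F^\ast,\ \|\ell\|\le1}\ \sum_j|\ell(\varphi_j)|^2 .
\]
An operator $J$ is $2$-summing with constant $\sigma$ if the seminorm $\|J\,\cdot\|$ is.
\end{definition}

Two classical facts will be needed. First, a $2$-summing operator from a subspace of a Banach space into a Banach space extends to the whole space with the same constant \cite[Theorem 4.15]{DJT}. Second, let $K$ be a Hilbert--Schmidt operator. The regularized determinant $\det_2(I-K)$ is holomorphic in $K$, equals $1$ at $K=0$, and is non-zero exactly when $I-K$ is invertible. It satisfies Carleman's inequalities
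\begin{equation}\label{eq:carleman}
|{\det}_2(I-K)|\le e^{\|K\|_{\rm HS}^2/2},\qquad
|{\det}_2(I-K)|\,\|(I-K)^{-1}\|\le e^{(1+\|K\|_{\rm HS}^2)/2},
\end{equation}
see \cite[Section XI.6]{DS}, \cite[Chapter 9]{Simon} and \cite[(1.1)]{Ban}.

The next theorem turns an asymptotic rate into a bound valid for every $n$, with an explicit constant. The idea of controlling an operator through the growth of its resolvent as a meromorphic function is taken from O.~Nevanlinna \cite{Nev}. For perturbation determinants on Banach spaces see \cite{Hans}.

\begin{theorem}\label{th:DF}
Let $T$ be a linear operator on a complex normed space $\mathcal F$, let $a>0$, and let $\omega$ be a Hilbertian seminorm, $2$-summing with constant $\sigma$, such that
\begin{equation}\label{eq:DF}
\|T\psi\|\le a\|\psi\|+\omega(\psi)\qquad\text{for all }\psi\in\mathcal F .
\end{equation}
Let $\varphi\in\mathcal F$ and $\ell\in\mathcal F^\ast$ satisfy $\|\ell\|\le1$ and $\limsup_n|\ell(T^n\varphi)|^{1/n}\le a$. Then
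\[
|\ell(T^n\varphi)|\le4e^{2\sigma^2/a^2}(4a)^n\|\varphi\|\qquad\text{for all }n\ge0 .
\]
\end{theorem}

\begin{proof}
Dividing $T$, $a$, $\omega$ and $\sigma$ by $2a$, we may assume that $a=1/2$. Let also $\|\varphi\|=1$.

\emph{Step 1.} We split an extension of $T$ into a small part and a part that factors through a Hilbert space. Let $\mathcal I$ be the closed unit ball of $\mathcal F^\ast$, and regard $\mathcal F$ isometrically as a subspace of $\mathcal Z=\ell^\infty(\mathcal I)$. Then $\ell$ is a coordinate of $\mathcal Z$. Let $H$ be the Hilbert space obtained by completing $\mathcal F/\ker\omega$ with respect to $\omega$. The quotient map extends to an operator $J:\mathcal Z\to H$ that is $2$-summing with constant $\sigma$. In particular $\|J\|\le\sigma$.

Give $\mathcal Z\oplus H$ the norm $\frac12\|\psi\|+\|v\|$. By \eqref{eq:DF}, for each $i\in\mathcal I$ the functional $(\psi,J\psi)\mapsto i(T\psi)$, defined for $\psi\in\mathcal F$, has norm at most $1$. Extend it to $\mathcal Z\oplus H$ by the Hahn--Banach theorem. Taking these extensions as coordinates, we obtain operators $N:\mathcal Z\to\mathcal Z$ and $A:H\to\mathcal Z$ with
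\[
\|N\|\le\tfrac12,\qquad\|A\|\le1,\qquad (N+AJ)\psi=T\psi\quad\text{for }\psi\in\mathcal F .
\]

\emph{Step 2.} We bound the generating function $g(\zeta)=\sum_{n\ge0}\zeta^n\ell(T^n\varphi)$ in terms of a determinant. By hypothesis $g$ is holomorphic for $|\zeta|<2$. On this disc put
\[
S(\zeta)=(I-\zeta N)^{-1},\qquad K(\zeta)=\zeta JS(\zeta)A=\sum_{k\ge0}\zeta^{k+1}JN^kA .
\]
Apply the $2$-summing inequality for $J$ to the image under $N^kA$ of an orthonormal family. By Bessel's inequality we get $\|JN^kA\|_{\rm HS}\le\sigma2^{-k}$. Hence $K$ is holomorphic in the Hilbert--Schmidt norm, and $\|K(\zeta)\|_{\rm HS}\le2\sigma$ for $|\zeta|\le1$. The function $D(\zeta)=\det_2(I-K(\zeta))$ is holomorphic, and $D(0)=1$. Where $D\ne0$, multiplying out shows that
\[
\big(I-\zeta(N+AJ)\big)^{-1}=S+\zeta SA(I-K)^{-1}JS .
\]
Therefore
\[
g(\zeta)=\ell\big(S\varphi+\zeta SA(I-K)^{-1}JS\varphi\big)
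\]
near $0$, and so on the whole connected set $\{|\zeta|<2,\ D(\zeta)\ne0\}$.

Put $\Gamma=e^{2\sigma^2}$. On the unit circle $\|S\|\le2$, and \eqref{eq:carleman} gives $|D|\le\Gamma$. Away from the finitely many zeros of $D$ on the circle it also gives
\begin{equation}\label{eq:gD}
|g|\le2+4\sqrt e\,\sigma\,\Gamma/|D|\le(2+7\sigma)\,\Gamma/|D| .
\end{equation}

\emph{Step 3.} We remove the determinant. We may assume that $g\not\equiv0$. The function $\log(\Gamma/|D|)$ is non-negative on the unit circle. Its mean there is at most $\log\Gamma$, by Jensen's formula and $D(0)=1$. Since $g$ has no poles, $\log|g|$ is subharmonic, and is bounded by the Poisson integral of its boundary values. The Poisson kernel at a point with $|\zeta|=1/2$ is at most $3$. Thus \eqref{eq:gD} yields
\[
|g(\zeta)|\le(2+7\sigma)\Gamma^3\le(4+8\sigma^2)e^{6\sigma^2}\le4e^{8\sigma^2}\qquad\text{for }|\zeta|=\tfrac12 .
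\]
By Cauchy's estimate $|\ell(T^n\varphi)|\le4e^{8\sigma^2}2^n$, which is the claim for $a=1/2$.
\end{proof}

\section{Geometric Decay of Gradients}\label{sec:decay}

In this section Assumptions \ref{as:erg} and \ref{as:grad} are in force. We write
\[
\kappa:=\Lambda\alpha^{1/q},\qquad C_2:=3C_0^3C_1 .
\]
From \eqref{eq:basic}, \eqref{eq:slope} and Assumption \ref{as:grad} we have the crude estimate
\begin{equation}\label{eq:crude}
\|P_\theta^{\ast n}\varphi\|_\B\le C_2\Lambda^n\|\varphi\|_\B,\qquad n\ge0 .
\end{equation}
To improve it, we use that the measures $P_\theta^r(x,\cdot)$ are dominated by a single measure, up to a small remainder. Namely, \eqref{eq:erg} implies
\begin{equation}\label{eq:dom}
P_\theta^{\ast r}g\le C_0W\big(\eta\|g\|_W+M\nu(g/W)\big)\qquad\text{for all }0\le g\in\LW,
\end{equation}
with $\eta=\alpha^r$, $M=1$ and $\nu(dx)=W(x)\mu_\theta(dx)/\mu_\theta(W)$. On supremum norm spaces, domination of this kind is a known source of quasi-compactness \cite{Hen2}. Here we apply it to slopes.

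\begin{lemma}\label{lem:DF}
Let \eqref{eq:dom} hold for some $\theta$, $r\ge1$, $\eta\in(0,1)$, $M\ge1$ and some probability measure $\nu$. Equip $\B$ with the norm $\tn{\varphi}=\max\{\eta^{-1/q}\|\varphi\|_U,[\varphi]\}$, and put $a=C_2\Lambda^r\eta^{1/q}$. Then there is a Hilbertian seminorm $\omega$ on $\B$, $2$-summing with constant $aC_0M\eta^{-3}\sqrt{d+1}$, such that
\[
\tn{P_\theta^{\ast r}\varphi}\le a\tn{\varphi}+\omega(\varphi)\qquad\text{for all }\varphi\in\B .
\]
\end{lemma}

The seminorm $\omega$ is essentially the $L^2(\nu)$ norm of $\varphi$ and its $d$ partial derivatives, each divided by $U$. This is where the dimension enters. As $\nu$ may charge points at which $\varphi$ is not differentiable, $\omega$ is defined by smoothing and passing to a limit. The construction is in the Appendix.

\begin{theorem}\label{th:decay}
Let Assumptions \ref{as:erg} and \ref{as:grad} hold, and let $\lambda>\kappa$. There is a constant $c$, depending only on $C_0,C_1,\alpha,\Lambda,q$ and $\lambda$, such that for all $\theta$, $n\ge0$ and $\varphi\in\B$
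\[
\|P_\theta^{\ast n}\varphi-\mu_\theta(\varphi)\|_\B\le e^{c(d+1)}\lambda^n\|\varphi\|_\B .
\]
\end{theorem}

\begin{proof}
Choose $r\ge1$ with $4C_2\kappa^r\le\lambda^r$, and put $T=P_\theta^{\ast r}$. Apply Lemma \ref{lem:DF} with $\eta=\alpha^r$ and $M=1$. Then $a=C_2\kappa^r$, so that $\alpha^r\le a$ and $4a\le\lambda^r$. Let $\psi=\varphi-\mu_\theta(\varphi)$, and note that $\|\psi\|_\B\le2C_0\|\varphi\|_\B$.

The norm $\tn{\cdot}$ is the supremum of $|\ell(\cdot)|$ over a family of functionals $\ell$, each of which is a linear combination of at most two point evaluations. For each of them \eqref{eq:erg} gives $\ell(T^m\psi)=O(\alpha^{rm})$ as $m\to\infty$. The implied constant depends on $\ell$, but this is all that Theorem \ref{th:DF} requires. Taking the supremum over $\ell$ in its conclusion, and using $\|\cdot\|_\B\le\tn{\cdot}\le\alpha^{-r}\|\cdot\|_\B$, we get
\[
\|T^m\psi\|_\B\le4\exp\big(2C_0^2\alpha^{-6r}(d+1)\big)\,\lambda^{rm}\alpha^{-r}\|\psi\|_\B .
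\]
For $n=rm+k$ with $0\le k<r$, apply \eqref{eq:crude} to the remaining $k$ steps. As $\Lambda^k\le(\Lambda/\alpha)^r\lambda^k$, the theorem follows.
\end{proof}

\begin{remark}[Bounded densities]\label{rem:dens}
Suppose in addition that $W\equiv1$ and $P_\theta(x,\cdot)\le M\nu_\theta$ for all $x$ and $\theta$, with probability measures $\nu_\theta$. Then \eqref{eq:dom} holds for all $r$ and $\eta$. Given $\lambda>\alpha$, choose $r$ with $4\alpha^r\le\lambda^r$, and then $\eta$ such that $a=\alpha^r$. The same proof gives Theorem \ref{th:decay} for every $\lambda>\alpha$, however large $\Lambda$ is, with $c$ depending also on $M$.
\end{remark}

\section{Lipschitz Continuity of the Kernel on Lipschitz Test Functions}\label{sec:kernel}

We now compare different values of the parameter. The condition concerns one step of the chain, and it allows the loss of one derivative.

\begin{assumption}[Weak Lipschitz Continuity of $P_\theta$]\label{as:P}
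There is $L_P$ such that for all $\theta,\theta'\in\Theta$ and $\varphi\in\B$
\[
\|P_\theta^\ast\varphi-P_{\theta'}^\ast\varphi\|_W\le L_P|\theta-\theta'|\,\|\varphi\|_\B .
\]
\end{assumption}

Assumption 3 of \cite{CCGGR} is the same inequality for all $\varphi\in\LW$, with $\|\varphi\|_W$ on the right. It implies ours, because $\|\varphi\|_W\le\|\varphi\|_\B$. For the model \eqref{eq:model}, both our conditions on the dynamics can be read off from $F$.

\begin{corollary}\label{cor:maps}
Let $\X=E$, and let the chains \eqref{eq:model} satisfy Assumption \ref{as:erg}. Let $1<p\le\infty$, $1/p+1/q=1$ and $\Lambda\ge1$, and suppose that for all $\theta,\theta',z,z'$
\[
\|F(\theta;z,\xi_1)-F(\theta';z',\xi_1)\|_{L^p}\le\Lambda|z-z'|+L|\theta-\theta'|\,W(z)^{1/p}.
\]
Then Assumption \ref{as:grad} holds with this $\Lambda$, and Assumption \ref{as:P} holds with $L_P=4C_0L$.
\end{corollary}

This follows from Lemma \ref{lem:verify} and H\"older's inequality, as shown in the Appendix.

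\section{Lipschitz Continuity of the Solution}\label{sec:main}

\begin{assumption}[Regularity of $f_\theta$]\label{as:f}
We have $K_f:=\sup_\theta\inf_{t\in\mathbb C}\|f_\theta+t\|_\B<\infty$, and there is $L_f$ such that $\|f_\theta-f_{\theta'}\|_W\le L_f|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.
\end{assumption}

By \eqref{eq:erg}, the operator
\[
R_\theta\varphi:=\sum_{n\ge0}\big(P_\theta^{\ast n}\varphi-\mu_\theta(\varphi)\big)
\]
is bounded on $\LW$, with norm at most $K_0:=C_0/(1-\alpha)$. It satisfies
\begin{equation}\label{eq:R}
(I-P_\theta^\ast)R_\theta\varphi=R_\theta(I-P_\theta^\ast)\varphi=\varphi-\mu_\theta(\varphi),\qquad\mu_\theta(R_\theta\varphi)=0,\qquad R_\theta1=0 .
\end{equation}
Hence $u_\theta=R_\theta f_\theta$ is the unique solution of \eqref{eq:poisson} in $\LW$. We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:erg}--\ref{as:f} hold, and let $\kappa=\Lambda\alpha^{1/q}$. The following estimates hold for all $\theta,\theta'\in\Theta$, with a constant $c$ depending only on $C_0,C_1,\alpha,\Lambda,q$, and in (iii) also on $s$.
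\begin{enumerate}
\item[(i)] If $\kappa<1$, then $h_\theta$ and $u_\theta$ are Lipschitz continuous in $\theta$:
\[
|h_\theta-h_{\theta'}|+\|u_\theta-u_{\theta'}\|_W\le\big(cL_f+e^{c(d+1)}L_PK_f\big)|\theta-\theta'| .
\]
\item[(ii)] If $\Lambda=1$, then $\kappa<1$, and the dependence on $d$ is polynomial:
\begin{align*}
|h_\theta-h_{\theta'}|&\le c\big(L_f+(d+1)L_PK_f\big)|\theta-\theta'|,\\
\|u_\theta-u_{\theta'}\|_W&\le c\big(L_f+(d+1)^2L_PK_f\big)|\theta-\theta'| .
\end{align*}
\item[(iii)] If $\kappa\ge1$ and $0<s<s_\ast:=\log(1/\alpha)/\log(\kappa/\alpha)$, then
\[
|h_\theta-h_{\theta'}|+\|u_\theta-u_{\theta'}\|_W\le cL_f|\theta-\theta'|+e^{c(d+1)}K_f\big(L_P|\theta-\theta'|\big)^s .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\delta=|\theta-\theta'|$ and $\Delta=P_\theta^\ast-P_{\theta'}^\ast$.

\emph{Step 1.} We use resolvent identities of a classical type, cf.\ \cite{Schw} and \cite[(2.6)]{HMa}. For $\varphi\in\LW$, \eqref{eq:R} gives
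\begin{equation}\label{eq:start}
(I-P_\theta^\ast)R_{\theta'}\varphi=\varphi-\mu_{\theta'}(\varphi)-\Delta R_{\theta'}\varphi .
\end{equation}
Integrating with respect to $\mu_\theta$, we get
\begin{equation}\label{eq:mu}
\mu_\theta(\varphi)-\mu_{\theta'}(\varphi)=\mu_\theta(\Delta R_{\theta'}\varphi).
\end{equation}
Applying $R_\theta$ to \eqref{eq:start} gives $R_{\theta'}\varphi-\mu_\theta(R_{\theta'}\varphi)=R_\theta\varphi-R_\theta\Delta R_{\theta'}\varphi$. The constant on the left is given by \eqref{eq:mu}, with $R_{\theta'}\varphi$ in place of $\varphi$. Thus
\begin{equation}\label{eq:RR}
R_\theta\varphi-R_{\theta'}\varphi=R_\theta\Delta R_{\theta'}\varphi-\mu_\theta(\Delta R_{\theta'}^2\varphi).
\end{equation}
Only bounds in $\LW$ are needed after $\Delta$ has acted, so the loss of a derivative does no harm.

\emph{Step 2.} Put $\psi_n=P_{\theta'}^{\ast n}f_{\theta'}-h_{\theta'}$ and $b_n=\|\Delta\psi_n\|_W$. We have $R_{\theta'}f_{\theta'}=\sum_n\psi_n$ and $R_{\theta'}^2f_{\theta'}=\sum_n(n+1)\psi_n$ in $\LW$. Use \eqref{eq:mu} and \eqref{eq:RR} with $\varphi=f_{\theta'}$, and add the contribution of $f_\theta-f_{\theta'}$. This gives
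\begin{align}
|h_\theta-h_{\theta'}|&\le C_0L_f\delta+C_0\sum_{n\ge0}b_n,\label{eq:hsum}\\
\|u_\theta-u_{\theta'}\|_W&\le K_0L_f\delta+2K_0\sum_{n\ge0}(n+1)b_n .\label{eq:usum}
\end{align}
Adding a constant to $f_{\theta'}$ does not change $\psi_n$. Hence, for any $\lambda>\kappa$, Assumption \ref{as:P}, Theorem \ref{th:decay} and \eqref{eq:crude} yield
\begin{equation}\label{eq:b1}
b_n\le L_PK_f\,\delta\,m_n,\qquad m_n:=\min\{e^{c(d+1)}\lambda^n,\ 2C_0C_2\Lambda^n\}.
\end{equation}
By \eqref{eq:basic} the norm of $\Delta$ on $\LW$ is at most $4C_0$, so \eqref{eq:erg} also gives
\begin{equation}\label{eq:b2}
b_n\le4C_0^2K_f\alpha^n .
\end{equation}

\emph{Step 3.} If $\kappa<1$, take $\lambda=(1+\kappa)/2$. Inserting \eqref{eq:b1} into \eqref{eq:hsum} and \eqref{eq:usum} proves (i).

If moreover $\Lambda=1$, let $n_0=\lceil c(d+1)/\log(1/\lambda)\rceil$, with $c>0$ as in \eqref{eq:b1}. Then $m_n\le2C_0C_2$ for all $n$, and $m_n\le\lambda^{n-n_0}$ for $n\ge n_0$. Thus $\sum m_n=O(n_0)$ and $\sum(n+1)m_n=O(n_0^2)$, which proves (ii).

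In case (iii) we have $s<1$ and $\kappa^s\alpha^{1-s}<1$. Choose $\lambda>\kappa$ with $\lambda^s\alpha^{1-s}<1$. The weighted geometric mean of \eqref{eq:b1} and \eqref{eq:b2} gives
\[
b_n\le4C_0^2e^{c(d+1)}K_f(L_P\delta)^s(\lambda^s\alpha^{1-s})^n,
\]
and summation completes the proof.
\end{proof}

\begin{remark}[The case $d=0$]
Take $d=0$, $q=1$ and $W=1+\beta V$. Then Assumption \ref{as:grad} holds with $\Lambda=1$, and Assumptions \ref{as:P} and \ref{as:f} are Assumptions 3 and 4 of \cite{CCGGR}. By Proposition \ref{prop:HM}, part (ii) gives the Lipschitz continuity asserted in Theorems 2 and 4 of that paper.
\end{remark}

\begin{remark}[The right hand side must be restricted]
Let \eqref{eq:erg} hold, and suppose that for every fixed $f\in\LW$ both $h_\theta$ and $u_\theta$ are Lipschitz with constant $L\|f\|_W$. Then $G_\theta=R_\theta+\mu_\theta(\cdot)$ is Lipschitz in the operator norm of $\LW$. By \eqref{eq:R} its inverse is $A_\theta=I-P_\theta^\ast+\mu_\theta(\cdot)$, whose norm is at most $1+C_0$. The identity $A_\theta-A_{\theta'}=A_\theta(G_{\theta'}-G_\theta)A_{\theta'}$ shows that $P_\theta^\ast$ is Lipschitz in the operator norm, which is Assumption 3 of \cite{CCGGR}. So that assumption can only be relaxed together with a restriction on $f_\theta$.
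\end{remark}

\section{Sharpness of the Conditions}\label{sec:sharp}

In the examples of this section $\X=E$, $\Theta=(-1,1)$ and $W\equiv1$, and $f$ does not depend on $\theta$. The kernels satisfy $P_\theta(z,\cdot)\ge(1-\alpha)\bar\mu$ for a fixed probability measure $\bar\mu$. By Doeblin's theorem, Assumption \ref{as:erg} then holds with $C_0=2$. The first example uses the mechanism behind the functions of Takagi and Weierstrass.

\begin{proposition}\label{prop:threshold}
Let $\alpha\in(0,1)$, $q\in[1,\infty)$ and $\Lambda\ge1$ satisfy $\kappa\ge1$. There is a family on $E=[0,1]$ satisfying Assumptions \ref{as:erg}--\ref{as:f} with these constants, such that for some $c>0$ and all small $\theta\neq0$
\[
\|u_\theta-u_0\|_W\ge
\begin{cases}
c\,|\theta|\log(1/|\theta|)&\text{if }\kappa=1,\\
c\,|\theta|^{s_\ast}&\text{if }\kappa>1 .
\end{cases}
\]
\end{proposition}

\begin{proof}
Put $b=\kappa/\alpha>1$, $F_\theta(z)=\min\{1,bz+|\theta|\}$, $f(z)=z$, and
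\[
P_\theta^\ast\varphi(z)=\alpha\varphi(F_\theta(z))+(1-\alpha)\varphi(0).
\]
Then
\[
|\nabla P_\theta^\ast\varphi|\le\alpha b\,|\nabla\varphi|\circ F_\theta\le\alpha^{1-1/q}b\,Q_\theta|\nabla\varphi|=\Lambda Q_\theta|\nabla\varphi|,
\]
so Lemma \ref{lem:verify}(a) applies with $B=0$. Assumptions \ref{as:P} and \ref{as:f} hold with $L_P=1$, $K_f\le1$ and $L_f=0$.

The function $P_\theta^{\ast n}f$ equals $\alpha^nF_\theta^n$ plus a constant, and $F_\theta(1)=1$. Hence
\[
u_\theta(1)-u_\theta(0)=\sum_{n\ge0}\alpha^n\big(1-F_\theta^n(0)\big).
\]
Now $F_0^n(0)=0$, while $F_\theta^n(0)\ge\min\{1,b^{n-1}|\theta|\}$ for $n\ge1$. Therefore
\[
2\|u_\theta-u_0\|_W\ge\sum_{n\ge1}\alpha^n\min\{1,b^{n-1}|\theta|\}.
\]
Let $m=\lfloor\log_b(1/|\theta|)\rfloor$. If $\kappa=1$, each of the first $m+1$ terms equals $\alpha|\theta|$. If $\kappa>1$, the term with $n=m+2$ equals $\alpha^{m+2}\ge\alpha^2|\theta|^{s_\ast}$.
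\end{proof}

For $b=1/\alpha$ the random map in this proof is non-expansive in $L^1$. So, in the setting of Corollary \ref{cor:maps}, non-expansiveness in $L^p$ guarantees Lipschitz continuity for every $p>1$, but not for $p=1$. We turn to the role of the dimension.

\begin{proposition}\label{prop:dim}
Let $\alpha\in(0,1)$, $q\in[1,\infty)$ and $\Lambda\ge1$.
\begin{enumerate}
\item[(a)] For each $d\ge1$ there is a family satisfying Assumptions \ref{as:erg}--\ref{as:f}, with $C_0=2$, $C_1=L_P=1$, $K_f\le1$ and $L_f=0$, for which the Lipschitz constants of $h_\theta$ and $u_\theta$ are both at least $\Lambda^{d-1}/d$. They are also at least $(d+1)/2$ and $(d+1)(d+2)/6$, respectively.
\item[(b)] If $E$ is allowed to be a compact convex subset of $\ell^2$, there is a family satisfying the same assumptions with $\Lambda=1$ for which neither $h_\theta$ nor $u_\theta$ is Lipschitz.
\end{enumerate}
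\end{proposition}

\begin{proof}
Let $1\le d\le\infty$, with $\Lambda=1$ if $d=\infty$. Put $a_1=1/2$ and $a_{k+1}=\alpha2^{-k-1}a_k/(\Lambda+1)$, and let $E=\prod_{k=1}^d[0,a_k]$. Take $v_k>0$ with $\sum v_k^2\le1$, and put $t_k(\theta)=\min\{v_k|\theta|,a_{k+1}\}$. The chain moves from $z$ to the point with coordinates
\[
\Lambda z_{k+1}+t_k(\theta)+\xi^{(k)},
\]
where the $\xi^{(k)}$ are independent and uniform on $[0,a_k/2]$, and $z_{d+1}=0$ for finite $d$.

We have $0\le\Lambda z_{k+1}+t_k(\theta)\le\alpha2^{-k}a_k/2$. So the new point lies in $E$, and the law of its $k$-th coordinate dominates $1-\alpha2^{-k}$ times the uniform law on $[\alpha2^{-k}a_k/2,a_k/2]$. Since $\prod_k(1-\alpha2^{-k})\ge1-\alpha$, the minorization holds. For fixed noise the map is $\Lambda$-Lipschitz in $z$ and $1$-Lipschitz in $\theta$. By Fatou's lemma for bounded functions,
\[
|\nabla P_\theta^{\ast n}\varphi|\le\Lambda^nP_\theta^{\ast n}|\nabla\varphi|\le\Lambda^nQ_\theta^n|\nabla\varphi| .
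\]
Thus Assumptions \ref{as:grad} and \ref{as:P} hold with $C_1=L_P=1$.

The stationary means of the coordinates satisfy $m_k(\theta)=\Lambda m_{k+1}(\theta)+t_k(\theta)+a_k/4$. Here $m_{d+1}=0$ for finite $d$, and $m_k\to0$ for $d=\infty$. Hence
\[
m_i(\theta)-m_i(0)=\sum_{j=i}^d\Lambda^{j-i}t_j(\theta).
\]
After $n$ steps from $z$, the mean of the $k$-th coordinate exceeds $m_k(\theta)$ by $\Lambda^n(z_{k+n}-m_{k+n}(\theta))$, read as $0$ if $k+n>d$.

For (a), take $v_k=d^{-1/2}$ and $f(z)=d^{-1/2}\sum_kz_k$. For small $\theta$ we obtain
\[
h_\theta-h_0=\frac{|\theta|}d\sum_{1\le k\le j\le d}\Lambda^{j-k},\qquad
u_0(z)-u_\theta(z)=\frac{|\theta|}d\sum_{1\le k\le i\le j\le d}\Lambda^{j-k}.
\]
Keeping only the largest term, or bounding every term below by $1$, gives the stated bounds.

For (b), take $v_k=1/(2k)$ and $f(z)=z_1$. Then $h_\theta-h_0=\sum_jt_j(\theta)$ and $u_0(z)-u_\theta(z)=\sum_jj\,t_j(\theta)$. By monotone convergence, $|\theta|^{-1}\sum_jt_j(\theta)\to\sum_jv_j=\infty$ as $\theta\to0$.
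\end{proof}

Consequently the powers of $d$ in Theorem \ref{th:main}(ii) are exact, and exponential growth in $d$ cannot be avoided in part (i) when $\Lambda>1$.

\section{Queuing Systems with Feedback}\label{sec:queue}

The example of \cite[Section 8]{CCGGR} is a single server under open-loop control, whose increments have a density that is Lipschitz in $\theta$. We consider $d\ge1$ servers with state-dependent routing and admission, and assume no densities.

Let $z\in\X=\R_+^d$ be the vector of workloads found by an arriving customer. With probability $a_{\theta,i}(z)$ the customer is sent to server $i\in\{1,\dots,d\}$, and with the remaining probability $a_{\theta,0}(z)$ it is rejected. Its service time and the time until the next arrival form a pair $(S_\theta,T_\theta)$ of non-negative random variables, independent of the past and of this decision. After decision $i$ the next state is
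\[
F_{\theta,i}(z)=(z+S_\theta e_i-T_\theta\mathbf 1)^+ .
\]
Here $e_1,\dots,e_d$ is the standard basis, $e_0=0$, $\mathbf 1=(1,\dots,1)$, and the positive part is taken coordinatewise.

\begin{assumption}[Stability and Regularity of the Queue]\label{as:queue}
There are $\chi,L,\bar z>0$ and $\gamma,\varepsilon\in(0,1)$ such that the following hold for all $\theta,\theta',z,z'$.
\begin{enumerate}
\item[(a)] $\E e^{\chi S_\theta}\le L$ and $\mathbb P(T_\theta-S_\theta\ge\varepsilon)\ge\varepsilon$.
\item[(b)] If $i\ge1$ and $z_i\ge\bar z$, then $a_{\theta,i}(z)\,\E e^{\chi(S_\theta-T_\theta)}+(1-a_{\theta,i}(z))\,\E e^{-\chi T_\theta}\le\gamma$.
\item[(c)] $\sum_{i=0}^d|a_{\theta,i}(z)-a_{\theta',i}(z')|\le L(|\theta-\theta'|+|z-z'|)$.
\item[(d)] The pairs $(S_\theta,T_\theta)$ and $(S_{\theta'},T_{\theta'})$ can be coupled so that
\[
\E\big[(|S_\theta-S_{\theta'}|+|T_\theta-T_{\theta'}|)(e^{\chi S_\theta}+e^{\chi S_{\theta'}})\big]\le L|\theta-\theta'| .
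\]
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:queue}
Under Assumption \ref{as:queue}, Assumptions \ref{as:erg}, \ref{as:grad} and \ref{as:P} hold with $q=\Lambda=1$ and $W(z)=1+\beta\sum_ie^{\chi z_i}$, for some $\beta>0$.
\end{lemma}

The maps $F_{\theta,i}$ are non-expansive, and the feedback contributes only to the term of order zero in Lemma \ref{lem:verify}(a). So no smallness of its gain is needed. The proof is in the Appendix.

By Theorem \ref{th:main}(ii), $h_\theta$ and $u_\theta$ are Lipschitz in $\theta$ for every cost satisfying Assumption \ref{as:f}, for instance for any fixed polynomial in the workloads. As a concrete case take $T_\theta=1$, $S_\theta=\theta\in(0,1/2)$, and any routing rule that satisfies (c) and rejects nobody. Assumption \ref{as:queue} holds. Yet $P_\theta(z,\cdot)$ and $P_{\theta'}(z,\cdot)$ are mutually singular whenever $\theta\ne\theta'$ and all $z_i\ge1$, because the total workload after one step determines $\theta$. Thus the kernels are not even continuous in total variation.

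\section{Discussion}

For uniformly geometrically ergodic chains as in Assumption \ref{as:erg}, the continuity of the kernel needs to be tested only on Lipschitz functions, provided that the right hand side is Lipschitz in the state and $\Lambda\alpha^{1/q}<1$. The reason is Theorem \ref{th:decay}, which derives the decay of gradients from their growth bound and from ergodicity, with constants that are uniform over the family. The examples show that neither the threshold nor the finiteness of the dimension can be dropped.

Some questions remain. We have not determined whether the exponent $s_\ast$ itself is always attained when $\kappa>1$, nor the exact modulus of continuity when $\kappa=1$. The constant $c$ given by the proof is large, and only the order of growth in $d$ has been matched by examples. Finally, condition \eqref{eq:weight} excludes weights such as $e^{|z|^2}$, which are allowed in \cite{HMa,DKM}.

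\appendix
\section{Proofs}

The index $\theta$ is dropped when it is fixed.

\begin{proof}[Proof of Lemma \ref{lem:verify}]
(a) By \eqref{eq:basic} and \eqref{eq:slope}, $P^\ast$ maps $\B$ into itself. The measure $\tau=|P^n(x,\cdot)-\mu|$ satisfies $\tau(\X)\le2$ and $\tau(W)\le C_0\alpha^nW(x)$. H\"older's inequality gives $\tau(U)\le2C_0\alpha^{n/q}U(x)$, hence
\[
\|P^{\ast n}\varphi-\mu(\varphi)\|_U\le2C_0\alpha^{n/q}\|\varphi\|_U .
\]
Put $g_n=|\nabla P^{\ast n}\varphi|$. The hypothesis, applied to $P^{\ast n}\varphi-\mu(\varphi)$, gives
\[
g_{n+1}\le\Lambda Qg_n+2BC_0\alpha^{n/q}\|\varphi\|_UU .
\]
Iterate, using the subadditivity of $Q$, the bound $Q^kU\le2C_0U$, and $\Lambda\ge1$. We get
\[
g_n\le\Lambda^n\Big(Q^ng_0+\frac{4BC_0^2}{1-\alpha^{1/q}}\|\varphi\|_UU\Big).
\]

(b) For $0<\rho\le1$ let $G_\rho(y,z)$ be the supremum of $|\varphi(y,z)-\varphi(y,z')|/|z-z'|$ over $0<|z-z'|\le\rho$. Then $G_\rho\le[\varphi]U$, and $G_\rho\downarrow|\nabla\varphi|$ as $\rho\downarrow0$. Fix $x=(y,z)$, let $x'=(y,z')$ with $0<|z-z'|\le1$, and let $X=(Y,Z)$ and $X'=(Y,Z')$ be as in the hypothesis. Distinguishing the cases $|Z-Z'|\le\rho$, $\rho<|Z-Z'|\le1$ and $|Z-Z'|>1$, we get
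\[
|\varphi(X)-\varphi(X')|\le|Z-Z'|\Big(G_\rho(X)+[\varphi]U(X)1_{\{|Z-Z'|>\rho\}}+\|\varphi\|_U\big(U(X)+U(X')\big)\Big).
\]
By H\"older's inequality, \eqref{eq:basic} and \eqref{eq:weight}, the quotient $|P^{\ast n}\varphi(x)-P^{\ast n}\varphi(x')|/|z-z'|$ is at most
\[
B\Lambda^n\Big(Q^nG_\rho(x)+[\varphi]\,\big\|U(X)1_{\{|Z-Z'|>\rho\}}\big\|_{L^q}+4C_0^2\|\varphi\|_UU(x)\Big).
\]
This is bounded by a multiple of $U(x)$, so $P^{\ast n}\varphi$ is locally Lipschitz in $z$. Let $z'\to z$. The law of $X$ does not depend on $z'$, we have $U(X)\in L^q$ with $q<\infty$, and $\mathbb P(|Z-Z'|>\rho)\to0$. Hence the middle term tends to $0$. Finally let $\rho\downarrow0$ and use dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:DF}]
\emph{Smoothing.} Let $\Pi:\R^d\to E$ be the nearest point projection, which is $1$-Lipschitz. Let $k$ be a smooth probability density supported in the unit ball. For $0<\epsilon\le1$ and $z\in\R^d$ put
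\[
\varphi_\epsilon(y,z)=\int\varphi\big(y,\Pi(z+\epsilon w)\big)k(w)\,dw,
\]
with $\varphi_\epsilon=\varphi$ if $d=0$. This function is measurable, smooth in $z$, and linear in $\varphi$. If $z\in E$ and $|w|\le1$, then $|\Pi(z+\epsilon w)-z|\le\epsilon$. By \eqref{eq:weight}, for $z\in E$ and any $z'\in\R^d$ with $|z-z'|\le1$,
\[
|\varphi_\epsilon(y,z)-\varphi_\epsilon(y,z')|\le C_0[\varphi]U(y,z)|z-z'| .
\]
Thus $\varphi_\epsilon\in\B$, and on $\X$ we have
\begin{equation}\label{eq:smooth}
\begin{gathered}
|\varphi_\epsilon-\varphi|\le\epsilon[\varphi]U,\qquad|\varphi_\epsilon|\le C_0\|\varphi\|_UU,\\
|\nabla\varphi_\epsilon|\le\Big(\sum_{i=1}^d|\partial_i\varphi_\epsilon|^2\Big)^{1/2},\qquad
|\nabla\varphi_\epsilon|\le C_0[\varphi]U,\qquad|\partial_i\varphi_\epsilon|\le C_0[\varphi]U .
\end{gathered}
\end{equation}

\emph{The seminorm.} Define the Hilbertian seminorm $\omega_\epsilon$ by
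\[
\omega_\epsilon(\varphi)^2=\int_\X\Big(|\varphi_\epsilon|^2+\sum_{i=1}^d|\partial_i\varphi_\epsilon|^2\Big)U^{-2}\,d\nu .
\]
At each point the integrand is a sum of $d+1$ terms $|\ell(\varphi)|^2$. By \eqref{eq:smooth}, each of these linear functionals $\ell$ has norm at most $C_0$ with respect to $\tn{\cdot}$. Hence $\omega_\epsilon$ is $2$-summing with constant $C_0\sqrt{d+1}$. In particular $\omega_\epsilon(\varphi)$ is bounded in $\epsilon$. Fix a free ultrafilter on the positive integers, and let $\omega_0(\varphi)$ be the limit of $\omega_{1/j}(\varphi)$ along it. The seminorm axioms, the parallelogram law and the $2$-summing inequality each involve finitely many functions, so they pass to $\omega_0$.

\emph{The inequality.} Put $\delta=\eta^{1/q}$. Let $0\le g\le tU$ for a constant $t$, and write $\|g\|_2$ for the norm of $g/U$ in $L^2(\nu)$. Then $\nu(g^q/W)\le t^{q-1}\|g\|_2$, and
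\[
\big(Mt^{q-1}\|g\|_2\big)^{1/q}=(\delta t)^{1-1/q}\big(\delta^{1-q}M\|g\|_2\big)^{1/q}\le\delta t+M\eta^{-1}\|g\|_2 .
\]
Applying \eqref{eq:dom} to $g^q$ and taking $q$-th roots, we obtain
\begin{equation}\label{eq:Qg}
Q^rg\le C_0U\big(2\delta t+M\eta^{-1}\|g\|_2\big).
\end{equation}
First take $g=|\varphi_\epsilon|$ and $t=C_0\delta\tn{\varphi}$. With \eqref{eq:basic} this gives
\[
\delta^{-1}\|P^{\ast r}\varphi_\epsilon\|_U\le2C_0^2\delta\tn{\varphi}+C_0M\eta^{-2}\omega_\epsilon(\varphi).
\]
Next take $g=|\nabla\varphi_\epsilon|$ and $t=C_0\tn{\varphi}$. By \eqref{eq:slope}, Assumption \ref{as:grad} and \eqref{eq:Qg},
\[
[P^{\ast r}\varphi_\epsilon]\le C_0C_1\Lambda^r\big(2C_0^2\delta\tn{\varphi}+C_0M\eta^{-1}\omega_\epsilon(\varphi)+C_0\delta\tn{\varphi}\big).
\]
Together these yield
\[
\tn{P^{\ast r}\varphi_\epsilon}\le a\tn{\varphi}+C_2\Lambda^rM\eta^{-2}\omega_\epsilon(\varphi)\le a\tn{\varphi}+aM\eta^{-3}\omega_\epsilon(\varphi).
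\]
By \eqref{eq:smooth}, $P^{\ast r}\varphi_\epsilon\to P^{\ast r}\varphi$ pointwise as $\epsilon\to0$. The norm $\tn{\cdot}$ is lower semicontinuous under pointwise convergence, and $\liminf_j\omega_{1/j}(\varphi)\le\omega_0(\varphi)$. The lemma follows with $\omega=aM\eta^{-3}\omega_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:maps}]
Run \eqref{eq:model} from $z$ and $z'$ with the same parameter and the same noise. Conditioning on the previous step shows that the $L^p$ distance after $n$ steps is at most $\Lambda^n|z-z'|$. So Lemma \ref{lem:verify}(b) applies with $B=1$. Next, by \eqref{eq:global}, H\"older's inequality and \eqref{eq:basic},
\[
|P_\theta^\ast\varphi-P_{\theta'}^\ast\varphi|\le\|\varphi\|_\B\,L|\theta-\theta'|\,W^{1/p}(Q_\theta U+Q_{\theta'}U)\le4C_0L|\theta-\theta'|\,\|\varphi\|_\B W .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:queue}]
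For Assumption \ref{as:erg} we follow the single-server argument of \cite[Section 8]{CCGGR}. Let $V(z)=\sum_{i=1}^de^{\chi z_i}$. Use $e^{\chi t^+}\le1+e^{\chi t}$, together with (b) when $z_i\ge\bar z$ and with (a) otherwise. This gives $P_\theta^\ast V\le\gamma V+K_1$, where $K_1=d(1+Le^{\chi\bar z})$. Hence $P_\theta^{\ast r}V\le\gamma V+K$ for every $r\ge1$, with $K=K_1/(1-\gamma)$. Choose $R>2K/(1-\gamma)$, and then $r$ with $e^{\chi r\varepsilon}\ge R$. A step with $T_\theta-S_\theta\ge\varepsilon$ replaces each $z_i$ by at most $(z_i-\varepsilon)^+$. Thus $P_\theta^r(z,\{0\})\ge\varepsilon^r$ when $V(z)\le R$, and Proposition \ref{prop:HM} gives \eqref{eq:erg}. Moreover,
\[
W(z')\le e^\chi W(z)\quad\text{if }|z-z'|\le1,\qquad W(F_{\theta,i}(z))\le e^{\chi S_\theta}W(z).
\]
The first inequality gives \eqref{eq:weight}, after enlarging $C_0$.

Let $\varphi\in\B$ and $0<|z-z'|\le1$. By (a) and (c),
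\[
\frac{|P^\ast\varphi(z)-P^\ast\varphi(z')|}{|z-z'|}\le\sum_{i=0}^da_i(z)\,\E\frac{|\varphi(F_i(z))-\varphi(F_i(z'))|}{|z-z'|}+L^2e^\chi\|\varphi\|_WW(z).
\]
Each $F_i$ is $1$-Lipschitz. So the quotient under the expectation is bounded by the integrable variable $[\varphi]e^{\chi S}W(z)$, and its upper limit as $z'\to z$ is at most $|\nabla\varphi|(F_i(z))$. It follows that $P^\ast\varphi$ is locally Lipschitz, and Fatou's lemma gives
\[
|\nabla P^\ast\varphi|\le P^\ast|\nabla\varphi|+L^2e^\chi\|\varphi\|_WW .
\]
By Lemma \ref{lem:verify}(a), Assumption \ref{as:grad} holds with $q=\Lambda=1$.

Finally, under the coupling in (d),
\[
|F_{\theta,i}(z)-F_{\theta',i}(z)|\le\sqrt d\,\big(|S_\theta-S_{\theta'}|+|T_\theta-T_{\theta'}|\big).
\]
Change first the routing probabilities, using (a) and (c), and then the maps, using \eqref{eq:global} and (d). We get
\[
|P_\theta^\ast\varphi-P_{\theta'}^\ast\varphi|\le(L^2+\sqrt d\,L)\,|\theta-\theta'|\,\|\varphi\|_\B W,
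\]
which is Assumption \ref{as:P}.
\end{proof}

\end{document}
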